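# A Short Proof of the Risk Bound for Model Selection by ABC

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang (1999) showed that AIC with an added model complexity term selects, from an arbitrary list of linear models, an estimator whose risk is within a constant factor of the index of resolvability. We prove this theorem, both in expectation and in probability, by evaluating one Gaussian integral. No concentration inequality, separate control of remainder terms, or integration of tail probabilities is needed. The factor obtained is 4, and the weight on the complexity term may be any $\lambda\ge 3.7$, which includes the original range $\lambda\ge5.1$. The same integral, together with an example, shows that a bound of this form holds exactly when $\lambda>\lambda_0\approx1.74$.

**Keywords and phrases:** AIC; index of resolvability; Kraft inequality; model selection; nonparametric regression.

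**Running Head:** Risk Bound for ABC

## 1. Introduction

Suppose that we observe

$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $f$ is unknown and the errors are independent $N(0,\sigma^2)$ variables with $\sigma^2>0$ known. The design points are either fixed, or random and independent of the errors. Each model in a list of linear models gives a least squares estimator of $f$, and one of these is to be chosen from the data.

For a very long list, the bias correction in AIC does not prevent overfitting. Yang (1999) added a codelength for the model index to the penalty and called the resulting criterion ABC. His main theorem says that the selected estimator attains, up to a constant factor, the smallest sum of approximation error, estimation error and complexity available in the list. His proof isolates a linear and a quadratic remainder term and controls them uniformly over the list by three tail bounds. It then absorbs them into the risk, tunes the constants numerically, and integrates over the confidence level. Zhang, Liu and Yang (2026) follow a similar plan for errors with heavier tails.

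Another route is the theory of Birgé and Massart (2001), whose penalties include that of ABC when $\lambda>4\ln2$. In its streamlined form (Giraud (2021, Chapter 2)), one splits a cross term by a weighted inequality, bounds the resulting norms by Gaussian concentration, and sums their expected excesses over the penalty.

We show that the remainder terms need not be bounded at all. For each model, the loss minus four times the centered criterion is an affine function of a normal variable and an independent chi-square variable. Its exponential moment can therefore be written down, and by inspection it is at most the Kraft weight of the model. The theorem follows on summing over the list.

The ingredients have a history. Summing exponential moments by Kraft's inequality is the standard way to obtain resolvability bounds for minimum description length estimators over a countable set of fixed densities (Barron and Cover (1991), Barron, Huang, Li and Luo (2008)), and we take the idea from there. Chatterjee and Barron (2014) carried it to subset regression by discretizing the coefficients, with a penalty of order $\log n$ per parameter. The closest argument we know is that of Dai, Rigollet, Xia and Zhang (2014, Lemma A.1), who sum exponential moments involving differences of two affine estimators. Their lemma uses twice the AIC penalty and a much larger complexity weight, so it does not apply to ABC. The independence of the linear and quadratic terms was used by Baraud, Giraud and Huet (2009), and moment generating functions of such terms appear in Abramovich and Grinshtein (2016) and Belitser and Nurushev (2019). Our contribution is to apply the Kraft argument directly to the loss and the criterion of a single fitted model, where the moment is exact and nothing is left to estimate.

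Section 2 sets out the criterion and Section 3 states the results. The proofs, which use none of the results cited above, are in the appendix.

## 2. Model Complexity and the Selection Criterion

Let $\Gamma$ be the list of models. Each $I\in\Gamma$ is given a complexity $0<C_I<\infty$, subject to Kraft's inequality

$$\sum_{I\in\Gamma}2^{-C_I}\le1. \tag{1}$$

In particular $\Gamma$ is countable. The list and the complexities may depend on $n$.

Write $Y$, $f_n$ and $\epsilon$ for the vectors with entries $Y_i$, $f(\mathbf X_i)$ and $\epsilon_i$. Let $M_I$ be the orthogonal projection onto the column space of the design matrix of model $I$, and let $r_I$ be its rank. The fitted vector is $\hat Y_I=M_IY$, with average square error $ASE(I)=\|f_n-\hat Y_I\|^2/n$. For a constant $\lambda>0$, the selected model $\hat I$ minimizes

$$ABC(I)=\|Y-\hat Y_I\|^2+2r_I\sigma^2+\lambda\sigma^2C_I .$$

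Its performance is compared with the index of resolvability

$$R_n^*=\min_{I\in\Gamma}R_n(I),\qquad R_n(I)=\frac{\|f_n-M_If_n\|^2+r_I\sigma^2+\lambda\sigma^2C_I}{n}.$$

Let $I^*$ be a model with $R_n(I^*)=R_n^*$. Both minima are attained, because $ABC(I)$ and $nR_n(I)$ are at least $\lambda\sigma^2C_I$, and by (1) only finitely many complexities lie below any given level. Ties are broken by a fixed enumeration of $\Gamma$. We use $E_n$ and $P_n$ for expectation and probability given the design.

## 3. Main Results

**Theorem 1.** Let $\lambda\ge3.7$. For every regression function, every design and every list satisfying (1),

$$E_n\left(ASE(\hat I)+\frac{\lambda\sigma^2C_{\hat I}}{n}\right)\le4R_n^*. \tag{2}$$

If moreover $nR_n^*\to\infty$, then for every constant $B_0>4$,

$$P_n\left(ASE(\hat I)+\frac{\lambda\sigma^2C_{\hat I}}{n}\le B_0R_n^*\right)\to1. \tag{3}$$

**Remarks:**

1. This contains both assertions of Theorem 1 in Yang (1999), as well as the stronger form stated in his third remark, which includes the complexity of the selected model. He assumes $\lambda\ge5.1$, and his constants depend on $\lambda$.

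2. For a random design, it is enough that $nR_n^*\to\infty$ in probability. The explicit bound (8) below and bounded convergence then give (3) unconditionally.

The numbers 3.7 and 4 were chosen to keep the arithmetic simple. The next result, which is not needed for Theorem 1, shows that the argument reaches every $\lambda$ for which such a risk bound is true.

The function $\ln(1-2t)+4t$ is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ as $t\uparrow 1/2$. It therefore has a unique zero $t_0$ in $(0,1/2)$ and is positive on $(0,t_0)$. Put $\lambda_0=(\ln2)/t_0$. Numerically, $t_0\approx0.3984$ and $\lambda_0\approx1.74$.

**Theorem 2.**

1. If $\lambda>\lambda_0$, then Theorem 1 holds with 4 replaced by a constant depending only on $\lambda$.

2. If $0<\lambda\le\lambda_0$, there is a sequence of designs and lists satisfying (1) along which $E_n(ASE(\hat I))/R_n^*\to\infty$ for $f=0$.

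For the general theory of minimal penalties, see Birgé and Massart (2007).

## Appendix: Proofs of the Results

Dividing $Y$ and $f$ by $\sigma$, we may take $\sigma^2=1$.

**Proof of Theorem 1:** For each model put

$$b_I=f_n-M_If_n,\qquad Z_I=b_I^T\epsilon\sim N(0,\|b_I\|^2),\qquad Q_I=\|M_I\epsilon\|^2\sim\chi^2_{r_I}.$$

Since $M_Ib_I=0$, the variables $Z_I$ and $Q_I$ are independent. From $f_n-\hat Y_I=b_I-M_I\epsilon$ and $Y-\hat Y_I=b_I+\epsilon-M_I\epsilon$, the penalized loss and the centered criterion are

$$\begin{aligned}
L_I&:=n\,ASE(I)+\lambda C_I=\|b_I\|^2+Q_I+\lambda C_I,\\
D_I&:=ABC(I)-\|\epsilon\|^2=\|b_I\|^2+2Z_I-Q_I+2r_I+\lambda C_I .
\end{aligned} \tag{4}$$

Thus $\hat I$ minimizes $D_I$, and given the design,

$$E_nD_I=nR_n(I),\qquad \operatorname{Var}(D_I)=4\|b_I\|^2+2r_I\le4nR_n(I). \tag{5}$$

By (4), $L_I-4D_I=-3\|b_I\|^2-8Z_I+5Q_I-8r_I-3\lambda C_I$. The normal and chi-square moment generating functions give $E_ne^{-Z_I/2}=e^{\|b_I\|^2/8}$ and $E_ne^{5Q_I/16}=(8/3)^{r_I/2}$. Hence

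$$E_n\,e^{(L_I-4D_I)/16}=e^{-\|b_I\|^2/16}\left(\frac{8}{3e}\right)^{r_I/2}e^{-3\lambda C_I/16}\le2^{-C_I}, \tag{6}$$

because $3e>8$ and $3\lambda/16\ge0.69375>\ln2$.

By (1) and (6), the sum $S=\sum_{I\in\Gamma}e^{(L_I-4D_I)/16}$ has $E_nS\le1$. As $S$ is at least its term with index $\hat I$,

$$L_{\hat I}\le4D_{\hat I}+16\ln S\le4D_{I^*}+16\ln S. \tag{7}$$

Using $\ln S\le S-1$ and taking expectations, we get $E_nL_{\hat I}\le4nR_n^*$, which is (2).

For (3), write $B_0=4+8\eta$ with $\eta>0$, and let $\rho=nR_n^*$. By (7), (5) and the inequalities of Chebyshev and Markov,

$$P_n(L_{\hat I}>B_0\rho)\le P_n(D_{I^*}-\rho>\eta\rho)+P_n(S>e^{\eta\rho/4})\le\frac{4}{\eta^2\rho}+e^{-\eta\rho/4}. \tag{8}$$

The right side tends to zero as $\rho\to\infty$. ∎

**Proof of Theorem 2:** For $s,t>0$ with $s+t<1/2$, the computation in (6) reads

$$E_n\,e^{sL_I-tD_I}=e^{-(t-s-2t^2)\|b_I\|^2}\left((1-2t-2s)e^{4t}\right)^{-r_I/2}e^{-(t-s)\lambda C_I}.$$

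If $\lambda>\lambda_0$, fix $t$ with $(\ln2)/\lambda<t<t_0$. The three inequalities

$$t-s-2t^2>0,\qquad(1-2t-2s)e^{4t}>1,\qquad(t-s)\lambda>\ln2$$

hold at $s=0$, and so they hold for some $s>0$ depending only on $\lambda$. For this $s$, the sum $S=\sum_Ie^{sL_I-tD_I}$ has $E_nS\le1$, and

$$L_{\hat I}\le(t/s)D_{I^*}+s^{-1}\ln S .$$

Taking expectations gives (2) with the factor $t/s$. For $B_0=(1+2\eta)t/s$, the argument for (8) gives $P_n(L_{\hat I}>B_0\rho)\le4/(\eta^2\rho)+e^{-t\eta\rho}$. This proves the first assertion.

Now let $0<\lambda\le\lambda_0$. Put $x=(1-2t_0)^{-1}=e^{4t_0}$. Then $x>2$, and since $x-1=2t_0x$,

$$x-1-\ln x=2t_0(x-2). \tag{9}$$

For a positive even integer $r$, let $m=\lfloor(x-2)r/\lambda_0\rfloor$ and $N=2^m$, so that $N\ge\frac12e^{t_0(x-2)r}$. Take $f=0$ and $n=Nr+1$ distinct design points. Divide them into a block $0$ of size one and blocks $1,\dots,N$ of size $r$. Let model $j$ be spanned by the indicators of the individual points of block $j$, and set $C_0=1$ and $C_j=m+1$ for $j\ge1$.

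Then (1) holds and $nR_n^*\le1+\lambda$. The variables $Q_0,\dots,Q_N$ are independent, and by (4) and $\lambda\le\lambda_0<2$,

$$D_0=2+\lambda-Q_0,\qquad D_j=2r+\lambda(m+1)-Q_j<xr+2-Q_j\quad(j\ge1).$$

Let $A$ be the event that $Q_0\le2$ and $\max_{j\ge1}Q_j\ge xr+2$. On $A$ we have $\min_{j\ge1}D_j<0<D_0$. The criterion then selects the block with the largest $Q_j$, and $n\,ASE(\hat I)\ge xr$.

It remains to bound $P_n(A)$ from below. Let $c_1,c_2$ denote positive constants not depending on $r$. Integrating the $\chi^2_r$ density over $[xr+2,xr+3]$, and using Stirling's formula and (9), we find

$$p:=P_n(Q_1\ge xr+2)\ge\frac{(xr/2)^{r/2}e^{-(xr+3)/2}}{(xr+3)\,(r/2-1)!}\ge\frac{c_1}{\sqrt r}\,e^{-t_0(x-2)r}\ge\frac{c_1}{2N\sqrt r}.$$

Therefore $P_n(A)\ge P_n(Q_0\le2)(1-e^{-Np})\ge c_2/\sqrt r$, and

$$\frac{E_n(ASE(\hat I))}{R_n^*}\ge\frac{c_2x\sqrt r}{1+\lambda},$$

which tends to infinity with $r$. ∎
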